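\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{\textbf{Generic and Worst-Case Convergence Rates\\ for Sparse Bilinear Logistic Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shi, Xu and Baraniuk showed that block coordinate proximal descent for sparse bilinear logistic regression converges at a rate governed by a Kurdyka-{\L}ojasiewicz exponent $\theta$, which they left undetermined. We prove that for almost every set of $n\ge3$ feature matrices the best exponent is exactly $1/2$ at every stationary point, whatever the rank and the regularization parameters. The algorithm then converges linearly. For an arbitrary data set and $d$ unknowns, we prove the rate $O(k^{-1/(2M)})$ with an explicit $M=2^{O(n^2)}d^{3n+1}$, which is polynomial in the dimension. We construct data sets on which the iterates themselves show that the degree of this polynomial must grow linearly in $n$. We also show that, unlike for least squares, no rate depending on the dimension alone is possible, even with scalar features.
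\end{abstract}

\section{Introduction}

Many classification problems have matrices as their samples: an image, a channel-by-time EEG recording, or a sequence of histograms extracted from a video. Bilinear logistic regression~\cite{dyrholm} respects this structure by learning a weight matrix of the form $\bU\bV^\top$. Shi, Xu and Baraniuk~\cite{sxb} added elastic net penalties on the two factors and solved the resulting problem by block coordinate proximal descent.

Their main result says that a bounded sequence of iterates converges to a stationary point. The convergence is finite, linear or sublinear according to the Kurdyka-{\L}ojasiewicz (KL) exponent $\theta\in[0,1)$ at the limit. No estimate of $\theta$ is given, so the result does not say which rate applies to any particular problem. Estimating $\theta$ is difficult because the loss is transcendental, the penalties are nonsmooth, and the stationary points need not be isolated.

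In this paper we determine $\theta$ for typical data and bound it from both sides for the worst data. We make three contributions. First, for almost all features the algorithm converges linearly, with no assumption on the limit point (Theorem~\ref{thm:generic}). Second, for all features it converges at an explicit rate, in which $1/(1-\theta)$ is polynomial in the number $d$ of unknowns when the number $n$ of samples is fixed (Theorem~\ref{thm:all}). Third, we construct data on which an open set of starting points leads to slow convergence (Theorem~\ref{thm:lower}). These examples show that the worst value of $1/(1-\theta)$ is $d^{\Theta(n)}$ for large $d$, and that it is unbounded in $n$ already for $d=3$. The first two results cover all convex piecewise linear-quadratic penalties, and they need no boundedness hypothesis when the penalties are coercive and both labels occur.

\section{Sparse Bilinear Logistic Regression}

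\subsection{Problem Definition}

The data are $\bX_i\in\R^{s\times t}$ and $y_i\in\{-1,+1\}$ for $i=1,\dots,n$. The unknown is $\bW=(\bU,\bV,b)\in\R^{s\times r}\times\R^{t\times r}\times\R$, a vector of dimension $d=r(s+t)+1$ with Euclidean norm $\|\cdot\|$. With $\varphi(m)=\log(1+e^{-m})$, the objective is
\begin{equation}\label{eq:main}
F(\bW)=\ell(\bW)+r_1(\bU)+r_2(\bV),\qquad
\ell(\bW)=\frac1n\sum_{i=1}^n\varphi\big(y_i(\tr(\bU^\top\bX_i\bV)+b)\big).
\end{equation}
Throughout, $r_1$ and $r_2$ are finite, nonnegative, convex and \emph{piecewise linear-quadratic}: the space is covered by finitely many polyhedra, on each of which the function is a polynomial of degree at most two. Examples are anisotropic total variation and the elastic net used in~\cite{sxb},
\begin{equation}\label{eq:reg}
r_1(\bU)=\mu_1\|\bU\|_1+\frac{\mu_2}2\|\bU\|_F^2,\qquad
r_2(\bV)=\nu_1\|\bV\|_1+\frac{\nu_2}2\|\bV\|_F^2 .
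\end{equation}
Below, ``quadratic'' always means of degree at most two.

\begin{definition}[KL Exponent]
A function $F$ has exponent $\theta\in[0,1)$ at $\bar\bW$ if, for some $C$,
$|F(\bW)-F(\bar\bW)|^\theta\le C\dist(0,\partial F(\bW))$ for all $\bW$ near $\bar\bW$.
\end{definition}

\subsection{Prior Art}

\subsubsection{Exponents of Particular Models}

The passage from an exponent to a rate is due to Attouch and Bolte~\cite{ab}, and was extended to block methods in~\cite{xy,bst}. Li and Pong~\cite{lp} proved exponent $1/2$ for sparse \emph{linear} logistic regression. For factorized models, Josz and Ouyang~\cite{jo} compute exponents at global minimizers of matrix factorization and matrix sensing. Elhishi, Roux and d'Aspremont~\cite{era} find the worst-case exponent of deep factorization at small loss. Exponent $1/2$ is proved for certain regularized least-squares factorizations, under additional conditions, in~\cite{cjw,csz}. These results do not cover \eqref{eq:main}, where the features are arbitrary and the limit may be any stationary point.

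\subsubsection{Generic Nondegeneracy}

Stationary points become nondegenerate after a generic linear term is added to a semialgebraic objective~\cite{dil}, or after each parameter of a smooth loss receives its own generic ridge weight~\cite{bcl}. Such perturbations change the model. A perturbation of the data acts only through the product $\bU\bV^\top$ and cannot make the stationary points isolated. For instance, when $\mu_1=\nu_1=0$ the objective is invariant under a common rotation of the factors, for every data set.

\subsubsection{Effective {\L}ojasiewicz Inequalities}

A quartic polynomial in $d$ variables, such as a bilinear least-squares loss, has exponent $1-1/(4\cdot9^{d-1})$~\cite{dk}; see~\cite{bm} for related semialgebraic bounds. Gabrielov~\cite{gab} obtained effective inequalities for Pfaffian functions, a class that contains $\ell$. Applied directly, they too bound $1/(1-\theta)$ by a quantity exponential in $d$. We combine his method of bounding Puiseux denominators with an idea from the study of few quadrics~\cite{barv,gp}: the critical point equations are linear in the unknowns once a few multipliers are fixed.

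\section{Numerical Algorithm}

\subsection{Block Coordinate Proximal Descent}

We analyze Algorithm~2 of~\cite{sxb} without modification. It passes from $\bW^{k-1}$ to $\bW^k$ through the point $\hat\bW^k=(\bU^k,\bV^{k-1},\hat b^k)$, by the updates
\begin{align*}
\bU^k&=\prox_{r_1/L_u^k}\big(\bU^{k-1}-\nabla_{\bU}\ell(\bW^{k-1})/L_u^k\big),&
\hat b^k&=b^{k-1}-\nabla_b\ell(\bW^{k-1})/L_u^k,\\
\bV^k&=\prox_{r_2/L_v^k}\big(\bV^{k-1}-\nabla_{\bV}\ell(\hat\bW^{k})/L_v^k\big),&
b^k&=\hat b^{k}-\nabla_b\ell(\hat\bW^{k})/L_v^k .
\end{align*}
Fix $L_u^0,L_v^0,L_{\min}>0$ and $\eta>1$. Then $L_u^k$ is the first of the numbers $\max(L_{\min},\eta^jL_u^{k-1})$, $j=-1,0,1,\dots$, for which
\[
\ell(\hat\bW^k)\le\ell(\bW^{k-1})+\langle\nabla\ell(\bW^{k-1}),\hat\bW^k-\bW^{k-1}\rangle+\frac{L_u^k}2\|\hat\bW^k-\bW^{k-1}\|^2 .
\]
The same rule selects $L_v^k$ for the step from $\hat\bW^k$ to $\bW^k$. Both searches terminate, because each block gradient is Lipschitz in its own block.

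\subsection{Known Guarantees}

Put $D_k^2=\|\hat\bW^{k+1}-\bW^k\|^2+\|\bW^{k+1}-\hat\bW^{k+1}\|^2$. The proofs of Theorems~4.1 and~4.2 in~\cite{sxb} establish
\begin{equation}\label{eq:descent}
F(\bW^k)-F(\bW^{k+1})\ge\frac{L_{\min}}2D_k^2,\qquad
\dist(0,\partial F(\bW^{k+1}))\le CD_k .
\end{equation}
The first inequality always holds. The second holds for bounded sequences, and $C$ depends on the sequence only through a bound on its norm. The result that we improve is the following.

\begin{theorem}[{\cite[Theorems 4.1--4.3]{sxb}}]\label{thm:sxb}
Suppose that $\{\bW^k\}$ is bounded and that $F$ has exponent $\theta$ at a limit point $\bar\bW$. Then $\bar\bW$ is stationary and $\bW^k\to\bar\bW$. If $\theta=1/2$, then $\|\bW^k-\bar\bW\|\le C\tau^k$ for some $\tau<1$. If $\theta>1/2$, then $\|\bW^k-\bar\bW\|\le Ck^{-(1-\theta)/(2\theta-1)}$.
\end{theorem}

\section{Convergence Analysis}

The statements about exponents in this section need no hypothesis on the iterates. For the upper bounds on the rate we use the following one.

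\begin{assumption}\label{as}
Either $r_1,r_2$ are coercive and both labels occur, or $\{\bW^k\}$ is bounded.
\end{assumption}

\begin{remark}\label{rem:bounded}
The first alternative implies the second from every starting point. On a sublevel set of $F$ the penalties bound $\bU$ and $\bV$. The inequality $\varphi(m)\ge-m$, applied to one sample of each label, then bounds $b$. By \eqref{eq:descent} the iterates stay in such a set. The penalties \eqref{eq:reg} are coercive when $\mu_1+\mu_2>0$ and $\nu_1+\nu_2>0$.
\end{remark}

We use standard facts on semialgebraic sets~\cite{bcr} and on globally subanalytic sets~\cite{vdm}, called subanalytic below. These are smooth cell decomposition, the formula for dimension in terms of fibers, definable choice, and the convergent Puiseux expansion at $0^+$ of a subanalytic function of one variable. We also use {\L}ojasiewicz's theorem that an analytic function has some exponent $\theta<1$ at each point~\cite{loj}.

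We first remove the nonsmoothness; similar reductions appear in~\cite{lp,cpq}. The hyperplanes that define the polyhedra of $r_1$ and $r_2$ cut the $(\bU,\bV)$-space into finitely many relatively open cells. On each cell $\mathcal C$ the total penalty agrees with a quadratic $q_{\mathcal C}(\bU,\bV)$. We call the restriction $f_{\mathcal C}$ of $\ell+q_{\mathcal C}$ to the affine space $\operatorname{aff}(\mathcal C)\times\R$ a \emph{piece} of $F$. The cells and the quadratics do not depend on the data.

\begin{lemma}\label{lem:pieces}
If every piece has exponent $\theta$ at each of its critical points, then $F$ has exponent $\theta$ everywhere.
\end{lemma}

\begin{proof}
For $\bW\in\mathcal C\times\R$, the orthogonal projection of any element of $\partial F(\bW)$ onto the direction space of $\mathcal C\times\R$ is $\nabla f_{\mathcal C}(\bW)$. Hence $\dist(0,\partial F(\bW))\ge\|\nabla f_{\mathcal C}(\bW)\|$. A small neighborhood of $\bar\bW$ meets only those sets $\mathcal C\times\R$ whose closure contains $\bar\bW$, and for these $f_{\mathcal C}(\bar\bW)=F(\bar\bW)$ by continuity. Each such piece has exponent $\theta$ at $\bar\bW$, by hypothesis if its gradient vanishes there and trivially otherwise. Take the largest of the finitely many constants.
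\end{proof}

\subsection{Almost All Data}

Let $q:\R^{d'}\to\R$ and $Q:\R^{d'}\to\R^p$ be quadratic. For $g\in\R^p$ write
\[
\nabla_z\big(q(z)+\langle g,Q(z)\rangle\big)=H(g)z+c(g),
\]
where $H(g)$ is symmetric and $H,c$ are affine in $g$. Let $E_g$ be the affine space $\{z:H(g)z+c(g)=0\}$. Partition $\{g:E_g\ne\emptyset\}$ into finitely many smooth semialgebraic manifolds $\Sigma$ on which $H(g)$ has constant rank. Then
\[
Y_\Sigma=\{(g,z):g\in\Sigma,\ z\in E_g\}
\]
is a smooth affine bundle over $\Sigma$. For a smooth $h:\R^p\to\R$, the critical points of $f=q+h\circ Q$ correspond to the zeros of
\[
T(g,z)=g-\nabla h(Q(z))
\]
on the manifolds $Y_\Sigma$. The next lemma shows that transversality in these $p$ equations controls the whole kernel of $\nabla^2f$, including the directions that $Q$ does not see.

\begin{lemma}\label{lem:mb}
\emph{(a)} The set $\Lambda_\Sigma=\{(g,Q(z)):(g,z)\in Y_\Sigma\}$ has dimension at most $p$.

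\emph{(b)} If $T:Y_\Sigma\to\R^p$ is a submersion at a zero $(\bar g,\bar z)$, then $f$ has exponent $1/2$ at $\bar z$.
\end{lemma}

\begin{proof}
At $(g,z)\in Y_\Sigma$, write $H=H(g)$ and let $J$ be the Jacobian of $Q$. The tangent space of $Y_\Sigma$ is
\begin{equation}\label{eq:tangent}
\{(\dot g,\dot z):\dot g\in T_g\Sigma,\ H\dot z+J^\top\dot g=0\}.
\end{equation}
Indeed, differentiation shows that it is contained in \eqref{eq:tangent}, whose dimension is at most $\dim\Sigma+\dim\ker H=\dim Y_\Sigma$. Every $\dot g\in T_g\Sigma$ lifts to a tangent vector, so $J^\top\dot g$ lies in the range of $H$. Therefore
\begin{equation}\label{eq:normal}
J(\ker H)\subseteq(T_g\Sigma)^\perp .
\end{equation}
This holds at every $z\in E_g$, so $Q(E_g)$ lies in a translate of $(T_g\Sigma)^\perp$. Part (a) follows.

For (b), work at $(\bar g,\bar z)$ and put $S=\nabla^2h(Q(\bar z))$. The differential of $T$ is $(\dot g,\dot z)\mapsto\dot g-SJ\dot z$. It factors through $(\dot g,\dot z)\mapsto(\dot g,J\dot z)$, which has rank $\dim\Sigma+\dim J(\ker H)$ on \eqref{eq:tangent}. Surjectivity makes this rank at least $p$, so equality holds in \eqref{eq:normal}.

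Near $(\bar g,\bar z)$ the zeros of $T$ in $Y_\Sigma$ form a manifold. Its tangent vectors are the elements of \eqref{eq:tangent} with $\dot g=SJ\dot z$. The projection to $z$ is thus an immersion, and locally its image is a manifold $Z$ of critical points of $f$. Let $\dot z$ lie in the kernel of $\nabla^2f(\bar z)=H+J^\top SJ$, and put $\dot g=SJ\dot z$. Then $H\dot z+J^\top\dot g=0$, so $\dot g$ is orthogonal to $J(\ker H)$. By equality in \eqref{eq:normal}, $\dot g\in T_{\bar g}\Sigma$. Hence $\dot z$ is tangent to $Z$.

Thus $\nabla^2f$ is injective on the normal spaces of $Z$ at and near $\bar z$, which is the Morse-Bott condition. Moreover $f$ is locally constant on $Z$. Taylor expansion at the nearest point of $Z$ gives $\|\nabla f(z)\|\ge C^{-1}\dist(z,Z)$ and $|f(z)-f(\bar z)|\le C\dist(z,Z)^2$ near $\bar z$.
\end{proof}

\begin{theorem}[Generic Linear Convergence]\label{thm:generic}
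Fix $n\ge3$, the sizes $s,t,r$, the labels and the penalties. For Lebesgue almost every $(\bX_1,\dots,\bX_n)$, the function $F$ has exponent $1/2$ at every point. For such data, every run satisfying Assumption~\ref{as} converges to a stationary point $\bar\bW$, and
\[
\|\bW^k-\bar\bW\|\le C\tau^k\quad\text{for some } C>0,\ \tau<1 .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:pieces} and Theorem~\ref{thm:sxb}, it suffices to treat one piece. It has the form $q+h_{\bX}\circ Q$ with $p=st+1$ and
\[
Q(\bW)=(\bU\bV^\top,b),\qquad h_{\bX}(\bP,b)=\sum_i\varphi_i(a_i),\qquad a_i=\langle\bX_i,\bP\rangle+b,
\]
where $\varphi_i(a)=\varphi(y_ia)/n$. Note that $\varphi_i'\ne0$ and $\varphi_i''>0$. The manifolds $Y_\Sigma$ do not depend on $\bX=(\bX_1,\dots,\bX_n)$, and they are invariant under translation of $b$. Fix one of them, and regard $T$ as a function of $(g,z,\bX)$.

\emph{Step 1: zeros at which $T$ is not a submersion.} At such a zero, some $(\Gamma,\gamma)\ne0$ in $\R^{s\times t}\times\R$ is orthogonal to the range of the differential. We have
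\[
\langle(\Gamma,\gamma),\nabla h_{\bX}\rangle=\sum_i\varphi_i'(a_i)\big(\langle\bX_i,\Gamma\rangle+\gamma\big).
\]
Differentiating in $b$ and in each $\bX_i$ gives
\[
\sum_i\varphi_i''(a_i)\big(\langle\bX_i,\Gamma\rangle+\gamma\big)=0,\qquad
\varphi_i'(a_i)\Gamma+\varphi_i''(a_i)\big(\langle\bX_i,\Gamma\rangle+\gamma\big)\bP=0 .
\]
The first equation shows that $\Gamma\ne0$. The second then shows that $\bP\neq0$ and that $\Gamma$ is a multiple of $\bP$. Normalize so that $\Gamma=\bP$. The second equation and criticality in $b$ now read
\begin{equation}\label{eq:scores}
\chi_i(a_i)=b-\gamma\quad(1\le i\le n),\qquad\sum_i\varphi_i'(a_i)=0,
\end{equation}
where $\chi_i(a)=a+\varphi_i'(a)/\varphi_i''(a)=a-y_i(1+e^{-y_ia})$. All the functions $\chi_i$ and $\varphi_i'$ are strictly increasing. So at most one value of $b-\gamma$, and at most one vector $(a_i)=(a_i^*)$, satisfies \eqref{eq:scores}. This vector depends only on the labels.

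\emph{Step 2: almost no data admit such a zero.} If $\bX$ admits one, there is a point $(g,(\bP,b))\in\Lambda_\Sigma$ with $\bP\ne0$ and
\[
\langle\bX_i,\bP\rangle+b=a_i^*\quad(1\le i\le n),\qquad\sum_i\varphi_i'(a_i^*)(\bX_i,1)=g .
\]
These conditions are semialgebraic. Given the point of $\Lambda_\Sigma$, each of $\bX_1,\dots,\bX_{n-1}$ lies in a hyperplane, and together they determine $\bX_n$. By Lemma~\ref{lem:mb}(a), such data form a set of dimension at most
\[
(st+1)+(n-1)(st-1)=nst-(n-2)<nst .
\]

\emph{Step 3: transversality.} The zeros at which $T$ is a submersion form a smooth manifold. By Sard's theorem, almost every $\bX$ is a regular value of its projection to the data space. If such an $\bX$ also avoids the null set of Step~2, then $T(\cdot,\cdot,\bX):Y_\Sigma\to\R^p$ is a submersion at all of its zeros. There are finitely many $\Sigma$, so Lemma~\ref{lem:mb}(b) completes the proof.
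\end{proof}

\begin{remark}
No data set has an exponent below $1/2$ at a stationary point. If only the intercept is moved, by $\delta$, then $F$ increases by at least $c\delta^2$ while $\dist(0,\partial F)=O(|\delta|)$. So Theorem~\ref{thm:generic} gives the exact exponent, and the case $\theta<1/2$, which was suggested in~\cite{sxb} on numerical grounds, does not occur.
\end{remark}

\begin{remark}
The null set does not depend on the starting point. One null set also serves a whole countable grid of ranks and parameters. The initialization, and the choice of parameters from the grid, may therefore depend on the data.
\end{remark}

\subsection{Arbitrary Data}

We use Gabrielov's multiplicity estimate~\cite[Theorem 2.1]{gab}, see also~\cite{gv}, in the following special case. Let $x\in\mathbb C^{N}$ with $N\ge n$, and put $p_i=1/(1+e^{x_i})$ for $i\le n$. Since $dp_i=-p_i(1-p_i)\,dx_i$, these functions form a Pfaffian chain of length $n$ and degree two near any real point $x^0$. Consider $N$ polynomial equations of degree at most $\Delta$ in $(x,p)$, with coefficients holomorphic in a parameter $\eps$ near $0$. Then the number of isolated complex solutions for $\eps\ne0$ that converge to $x^0$ as $\eps\to0$ is at most
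\begin{equation}\label{eq:gab}
2^{n(n-1)/2}\Delta^{N}(2n+N\Delta-N+1)^n .
\end{equation}
The solutions at $\eps=0$ need not be isolated. The point of the next proof is to use \eqref{eq:gab} with $N=2n+1$ instead of $N\approx d$.

\begin{theorem}[Explicit Convergence Rate]\label{thm:all}
Let
\[
M=2^{n(n-1)/2}(2n+1)^n(4d+7)^{3n+1}.
\]
For every data set, $F$ has exponent $1-1/(2M+2)$ at every point. Every run satisfying Assumption~\ref{as} converges to a stationary point $\bar\bW$, and $\|\bW^k-\bar\bW\|\le Ck^{-1/(2M)}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:pieces} and Theorem~\ref{thm:sxb}, it suffices to prove the exponent at a critical point of
\[
f(z)=q(z)+\frac1n\sum_{i=1}^n\varphi(Q_i(z)),
\]
where $q,Q_1,\dots,Q_n$ are quadratics in at most $d$ variables. We may assume that the point is $0$ and that $f(0)=0$. Choose $\rho>0$ and $\theta_0\in(1/2,1)$ such that $|f|^{\theta_0}\le C\|\nabla f\|$ on the closed ball of radius $\rho$. Add dummy variables so that $z\in\R^{d+1}$. The sphere $\mathbb S=\{z\in\R^{d+1}:\|z\|=\rho\}$ then projects onto that ball.

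\emph{Step 1: a value function.} Fix $\sigma\in\{-1,1\}$. For small $\eps>0$ put
\[
\Psi_\eps=\tfrac12\|\nabla f\|^2-\sigma\eps f,\qquad v(\eps)=\min_{\mathbb S}\Psi_\eps .
\]
Then $0\ge v(\eps)\ge\min_{w\ge0}(cw^{2\theta_0}-\eps w)=-C\eps^{2\theta_0/(2\theta_0-1)}$, and the last exponent exceeds $2$. The function $v$ is subanalytic. So either it vanishes near $0$, or $v(\eps)\sim-c\eps^\gamma$ with $c>0$ and a rational $\gamma>2$. We shall show that the denominator of $\gamma$ is at most $M$.

This suffices. It gives $\gamma\ge2+1/M$ for both signs $\sigma$, and hence
\[
\eps|f(z)|\le\tfrac12\|\nabla f(z)\|^2+C\eps^{2+1/M}
\]
on the ball, for all small $\eps>0$. For $z$ near $0$ take $\eps=\|\nabla f(z)\|^{2M/(2M+1)}$, or let $\eps\to0$ if $\nabla f(z)=0$. We obtain $|f(z)|\le C'\|\nabla f(z)\|^{(2M+2)/(2M+1)}$, as required.

\emph{Step 2: multipliers.} Put $m_i=Q_i(z)$ and $p_i=1/(1+e^{m_i})$. Then $\nabla f(z)=Hz+h$, where
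\[
H=\nabla^2q-\frac1n\sum_ip_i\nabla^2Q_i,\qquad h=\nabla q(0)-\frac1n\sum_ip_i\nabla Q_i(0)
\]
are affine in $p$. Define
\begin{equation}\label{eq:alpha}
\alpha_i=\frac1np_i(1-p_i)\,\nabla Q_i(z)^\top(Hz+h).
\end{equation}
Since $\nabla\Psi_\eps=(\nabla^2f-\sigma\eps I)\nabla f$, for every $\beta\in\R$ we have $\nabla\Psi_\eps(z)+\beta z=Bz+w$, where
\[
B=(H-\sigma\eps I)H+\sum_i\alpha_i\nabla^2Q_i+\beta I,\qquad
w=(H-\sigma\eps I)h+\sum_i\alpha_i\nabla Q_i(0).
\]
The entries of $B$ and $w$ have degree at most two in $(p,\alpha,\beta)$.

\emph{Step 3: a perturbation that makes $B$ invertible.} Fix an integer $K>\gamma$. For $a\in\R^{d+1}$, a minimizer of $\Psi_\eps(z)-\eps^Ka^\top z$ on $\mathbb S$ satisfies, for some $\beta$,
\begin{equation}\label{eq:lagrange}
\nabla\Psi_\eps(z)+\beta z=\eps^Ka,\qquad z^\top z=\rho^2 .
\end{equation}
For fixed $\eps>0$, the map $(z,\beta)\mapsto\eps^{-K}(\nabla\Psi_\eps(z)+\beta z)$ from $\mathbb S\times\R$ to $\R^{d+1}$ is smooth, and both spaces have dimension $d+1$. Its critical values form a null set. For fixed $z$, $\det B$ is a monic polynomial in $\beta$. So $\{\det B=0\}$ is null in $\mathbb S\times\R$, and its image is null too. By Fubini's theorem we can fix $a$ such that, for almost every $\eps$, both $B$ and the Jacobian matrix of \eqref{eq:lagrange} in $(z,\beta)$ are invertible at all real solutions.

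Choose a minimizer $z(\eps)$ depending subanalytically on $\eps$, and let $x(\eps)=(m,\alpha,\beta)\in\R^{2n+1}$ be the corresponding values. These functions are subanalytic and bounded; for $\beta$, take the inner product of the first equation of \eqref{eq:lagrange} with $z$. Let $\nu$ be the least positive integer such that $x$ is a convergent power series in $\tau=\eps^{1/\nu}$. From now on we regard all quantities as functions of $\tau$. The function $\det B$ is holomorphic and not identically zero. Hence
\begin{equation}\label{eq:cramer}
z=\adj(B)(\eps^Ka-w)/\det B
\end{equation}
is meromorphic in $\tau$. It is bounded for $\tau>0$, so it is holomorphic at $0$. The perturbed minimum value is therefore holomorphic in $\tau$. It equals $v(\eps)+O(\eps^K)\sim-c\tau^{\nu\gamma}$, so $\nu\gamma$ is an integer. It remains to show that $\nu\le M$.

\emph{Step 4: counting conjugates.} Treat $x=(m,\alpha,\beta)$ as $2n+1$ independent complex unknowns. Put $p_i=1/(1+e^{m_i})$ and define $z$ by \eqref{eq:cramer}. Impose the $n$ equations $m_i=Q_i(z)$, the $n$ equations \eqref{eq:alpha}, and $z^\top z=\rho^2$, each multiplied by $(\det B)^2$. The numerator and denominator in \eqref{eq:cramer} have degree at most $2d+2$. So these equations are polynomial of degree at most $4d+7$ in $(x,p)$, with coefficients polynomial in $\eps$.

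By analytic continuation, $x(\tau)$ solves this system with $\eps=\tau^\nu$ for all small complex $\tau$. On a small punctured disc, neither $\det B$ nor the Jacobian determinant of \eqref{eq:lagrange} vanishes along the branch. Any solution close to $x(\tau)$ yields a solution $(z,\beta)$ of \eqref{eq:lagrange} close to $(z(\tau),\beta(\tau))$, and is determined by it. By the inverse function theorem, $x(\tau)$ is therefore an isolated solution.

By minimality of $\nu$, we have $x(\zeta\tau)\not\equiv x(\tau)$ for each $\nu$-th root of unity $\zeta\ne1$. For small $\eps\neq0$, the $\nu$ roots of $\tau^\nu=\eps$ thus give $\nu$ distinct isolated solutions. They all converge to the real point $x(0)$. The bound \eqref{eq:gab} with $N=2n+1$ and $\Delta=4d+7$ gives $\nu\le M$.
\end{proof}

\subsection{Lower Bounds}

A large exponent does not by itself show that a given run is slow. The next lemma turns flatness of $F$ into a lower bound on the iterates. Its proof adapts to discrete steps the control function $F/\|z\|^N$ of Kurdyka, Mostowski and Parusi\'nski~\cite{kmp}.

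\begin{lemma}\label{lem:slow}
Suppose that $F$ has bounded sublevel sets and is analytic near a strict local minimizer $\bar\bW$. Put $E(z)=F(\bar\bW+z)-F(\bar\bW)$, and suppose that $\liminf_{z\to0}E(z)/\|z\|^N<\infty$ for an integer $N>2$. Then, for every starting point in some nonempty open set,
\begin{equation}\label{eq:slow}
\bW^k\to\bar\bW\quad\text{and}\quad\|\bW^k-\bar\bW\|\ge ck^{-1/(N-2)}\ \text{ for some $c>0$ and all $k\ge1$.}
\end{equation}
\end{lemma}

\begin{proof}
Write $z_k=\bW^k-\bar\bW$, $\rho_k=\|z_k\|$, $\delta_k=\|z_{k+1}-z_k\|$ and $E_k=E(z_k)$. The point $\bar\bW$ is fixed by both half-steps, proximal maps are nonexpansive, and the stepsizes are at most $1/L_{\min}$. So $\rho_{k+1}\le C_0\rho_k$ for some $C_0>1$ whenever $\rho_k$ is small. Choose a small $R$ such that on the ball of radius $C_0R$ the function $E$ is analytic and, away from $0$, is positive and has no critical point. The last property follows from {\L}ojasiewicz's inequality.

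Runs with $\rho_0<R$ stay in one bounded sublevel set. When $\rho_k<R$, the second inequality in \eqref{eq:descent} and $\delta_k\le\sqrt2D_k$ give $\|\nabla E(z_k)\|\le C'D_k$. So there is $a>0$, common to these runs, such that
\begin{equation}\label{eq:two}
E_k-E_{k+1}\ge a\max\big\{\delta_k^2,\ \delta_k\|\nabla E(z_k)\|\big\}\qquad\text{whenever }\rho_k<R .
\end{equation}

\emph{Step 1: a barrier.} For $0<\rho<R$ let
\[
I_\rho=\{E(z)/\rho^N:\ \|z\|=\rho,\ a\rho\|\nabla E(z)\|\le NE(z)\}.
\]
Choose a point $z(\rho,v)$ realizing each $v\in I_\rho$, subanalytically in $(\rho,v)$. Decompose its planar domain into cells such that, on each open cell, $z$ is $C^1$ and every coordinate of $\partial z/\partial v$ has constant sign. For small $\rho$ this splits $I_\rho$ into a fixed number of points and intervals, with endpoints subanalytic in $\rho$.

Over each interval, the arc $z(\rho,\cdot)$ has monotone coordinates and hence length at most $2d\rho$. Along it $\|\nabla\log E\|\le N/(a\rho)$. So the ratio of the endpoints of the interval is at most $e^{2dN/a}$. Every endpoint has a limit in $[0,\infty]$ as $\rho\to0$. Each point or interval therefore stays bounded or moves entirely to infinity. We can thus choose $A>\liminf_{z\to0} E(z)/\|z\|^N$ and $R_1\in(0,R)$ such that
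\[
I_\rho\cap[A/2,A]=\emptyset\quad(0<\rho<R_1),\qquad\sqrt{A/a}\,R_1^{N/2-1}\le\frac1{2N}.
\]

\emph{Step 2: an invariant region.} Start in the nonempty open set defined by
\[
\rho_0<R_1,\qquad E_0<A\rho_0^N,\qquad E_0<\min\{E(z):R_1\le\|z\|\le C_0R_1\}.
\]
The last condition and monotonicity of $E_k$ keep $\rho_k<R_1$. By Theorem~\ref{thm:all} the run converges to a stationary point, which must be $\bar\bW$.

We show by induction that $E_k\le A\rho_k^N$. If this holds for $k$, then \eqref{eq:two} gives $\delta_k\le\rho_k/(2N)$, and Bernoulli's inequality gives
\begin{equation}\label{eq:ratio}
(\rho_{k+1}/\rho_k)^N\ge1-N\delta_k/\rho_k\ge1/2 .
\end{equation}
If $E_k\le A\rho_k^N/2$, then $E_{k+1}\le E_k\le A\rho_{k+1}^N$. Otherwise $E_k/\rho_k^N\notin I_{\rho_k}$, so $a\|\nabla E(z_k)\|>NE_k/\rho_k$. Then \eqref{eq:two} and \eqref{eq:ratio} yield $E_{k+1}\le E_k(1-N\delta_k/\rho_k)\le A\rho_{k+1}^N$.

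\emph{Step 3: the rate.} By \eqref{eq:ratio}, $\rho_{k+1}\ge\rho_k/2>0$ for all $k$. For large $k$, let $j<k$ be the last index with $\rho_j\ge2\rho_k$. Then $\rho_j\le2\rho_{j+1}<4\rho_k$. The Cauchy-Schwarz inequality and \eqref{eq:two} give
\[
\rho_k\le\rho_j-\rho_k\le\sum_{i=j}^{k-1}\delta_i\le\sqrt{kE_j/a}\le\sqrt{kA/a}\,(4\rho_k)^{N/2}.
\]
Hence $\rho_k^{N-2}\ge c'/k$, which proves \eqref{eq:slow}.
\end{proof}

The chain $x_{i+1}=x_i^q$ is the classical source of large {\L}ojasiewicz exponents; see~\cite{kollar}. We encode each link with only two quadratic equations, however large $q$ is.

\begin{lemma}\label{lem:chain}
Let $l\ge1$, $q\ge2$ and $d'\ge l(q+1)$ be integers. There are quadratics $P_1,\dots,P_{2l+1}$ on $\R^{d'}$ whose only common real zero is $0$, and a polynomial curve $x(\tau)$ with $x(0)=0$, $x'(0)\ne0$ and $\sum_iP_i(x(\tau))^2=\tau^{4q^l}$.
\end{lemma}

\begin{proof}
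Use variables $a_i,c_i,w_{i,j}$ for $1\le i\le l$ and $1\le j\le q-1$, and let $\zeta$ collect the remaining variables. Set $w_{i,q}=w_{i+1,1}$ for $i<l$, and $w_{l,q}=0$. With $j$ running from $1$ to $q-1$, define
\begin{gather*}
P_i=a_i-\sum_jw_{i,j}^2,\qquad P_{l+i}=c_i-w_{i,1}a_i+2\sum_jw_{i,j}w_{i,j+1},\\
P_{2l+1}=\|\zeta\|^2+\sum_i\Big(w_{i,1}c_i+\sum_jw_{i,j+1}^2\Big).
\end{gather*}
Where the first $2l$ quadratics vanish,
\[
P_{2l+1}=\|\zeta\|^2+\sum_{i,j}(w_{i,j+1}-w_{i,1}w_{i,j})^2 .
\]
At a common zero, therefore, $w_{i,j}=w_{i,1}^j$ for $j\le q$, and $0=w_{l,q}=w_{1,1}^{q^l}$. So all variables vanish. For the curve take $\zeta=0$ and $w_{i,j}=\tau^{jq^{i-1}}$ for $j<q$, and solve the first $2l$ equations for $a_i,c_i$. Only the square with $(i,j)=(l,q-1)$ remains, and it equals $\tau^{2q^l}$.
\end{proof}

\begin{theorem}[Slow Convergence]\label{thm:lower}
Let $r=1$ and let the penalties be \eqref{eq:reg}. In each case below there is a data set containing both labels for which \eqref{eq:slow} holds on a nonempty open set of starting points, with $\bar\bW$ a strict local minimizer.
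\begin{enumerate}
\item[\emph{(a)}] $\mu_1,\nu_1\ge0$, $\mu_2,\nu_2>0$, $n\ge6$, $s=t\ge2n$, and
\[
N=4\lceil s/n\rceil^{\lfloor n/2\rfloor-2}.
\]
The same data work for all sufficiently close values of the four parameters.
\item[\emph{(b)}] $\mu_1,\nu_1>0$, $\mu_2=\nu_2=0$, $s=t=1$, and $N\ge4$ is any even integer. Here the number of samples depends on $N$.
\end{enumerate}
In both cases every exponent of $F$ at $\bar\bW$ is at least $1-1/N$.
\end{theorem}

\begin{proof}
The last sentence follows from \eqref{eq:slow} and Theorem~\ref{thm:sxb}. The sublevel sets are bounded by Remark~\ref{rem:bounded}. We verify the other hypotheses of Lemma~\ref{lem:slow}.

\textbf{Case (a).} Put $l=\lfloor n/2\rfloor-2$ and $q=\lceil s/n\rceil$. Then $l(q+1)\le(n/2-2)(s/n+2)\le s-2$, so Lemma~\ref{lem:chain} applies with $d'=s-2$. Let $\be=s^{-1/2}(1,\dots,1)^\top$ and $\Pi=I-\be\be^\top$. Choose orthonormal coordinates $(x_0,x)\in\R\times\R^{s-2}$ on $\be^\perp$. For $i\le2l+1$, let $A_i$ be the symmetric matrix with $A_i\be=0$ that represents the form $x_0^2P_i(x/x_0)$ on $\be^\perp$. Put $A_{2l+2}=-\sum_{i\le2l+1}A_i$, and $A_i=0$ for $2l+2<i\le n-2$. The $n$ samples are
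\[
(\kappa\be\be^\top,+1),\qquad(-\kappa\be\be^\top,-1),\qquad(\kappa'(\Pi+A_i),+1)\quad(1\le i\le n-2),
\]
with $\kappa,\kappa'>0$ to be chosen.

Write $\bU=\alpha\be+u$ and $\bV=\beta\be+v$ with $u,v\perp\be$. Put $\lambda=\sqrt{\mu_2\nu_2}$ and $m=\kappa'u^\top v+b$. Where all entries of $\bU$ and $\bV$ are positive, $F$ is analytic and
\begin{equation}\label{eq:split}
F=\Big[\Phi(\alpha,\beta,b)-\frac{\lambda b}{\kappa'}\Big]
+\Big[\frac{n-2}n\varphi(m)+\frac{\lambda m}{\kappa'}\Big]
+\frac12\|\sqrt{\mu_2}\,u-\sqrt{\nu_2}\,v\|^2+\mathcal J,
\end{equation}
where
\begin{align*}
\Phi&=\frac{\varphi(\kappa\alpha\beta+b)+\varphi(\kappa\alpha\beta-b)}n+\sqrt s\,(\mu_1\alpha+\nu_1\beta)+\frac{\mu_2\alpha^2+\nu_2\beta^2}2,\\
\mathcal J&=\frac1n\sum_{i=1}^{n-2}\big[\varphi(m+\kappa'u^\top A_iv)-\varphi(m)\big].
\end{align*}
Since $\sum_iA_i=0$ and $0<\varphi''\le1/4$, we have $0\le\mathcal J\le C\sum_i(u^\top A_iv)^2$. Moreover $\mathcal J=0$ only if all $u^\top A_iv$ vanish.

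The minimum of $\Phi(\cdot,\cdot,0)$ over $\alpha,\beta\ge0$ tends to zero as $\kappa\to\infty$, as the choice $\alpha=\beta=\kappa^{-1/4}$ shows. Fix $\kappa$ so large that a minimizer has $w=\kappa\alpha\beta\ge2$. Since $\Phi$ is even in $b$, this minimizer gives a critical point of $\Phi$. Its Hessian in the coordinates $(\log\alpha,\log\beta,b)$ is positive definite. Indeed, in the first two coordinates the penalties contribute a positive diagonal matrix, and the loss contributes a positive semidefinite one because $w\varphi'(w)+w^2\varphi''(w)\ge0$ for $w\ge2$. The mixed derivatives with $b$ vanish, and $\partial_b^2\Phi>0$.

For large $\kappa'$, the first bracket in \eqref{eq:split} therefore has a nondegenerate local minimizer $(\bar\alpha,\bar\beta,\bar b)$, which tends to this critical point as $\kappa'\to\infty$. The second bracket has the unique minimizer $\bar m=\log\big((n-2)\kappa'/(n\lambda)-1\big)$. Thus $\omega=(\bar m-\bar b)/\kappa'$ is positive and tends to zero. For a unit vector $\xi\perp\be$, define $\bW(\xi)$ by
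\[
(\alpha,\beta,b)=(\bar\alpha,\bar\beta,\bar b),\qquad
u=(\nu_2/\mu_2)^{1/4}\sqrt\omega\,\xi,\qquad v=(\mu_2/\nu_2)^{1/4}\sqrt\omega\,\xi .
\]
Fix $\kappa'$ so large that both factors of $\bW(\xi)$ have positive entries for every $\xi$. By the implicit function theorem, all these properties persist when the four parameters change slightly and the data stay fixed.

Let $\bar\bW=\bW(\xi_0)$, where $\xi_0$ has coordinates $(1,0)$. It locally minimizes each of the four terms in \eqref{eq:split}. A nearby point with the same value of $F$ must minimize the first three terms, so it equals $\bW(\xi)$ for some $\xi$ near $\xi_0$. It must also have $\mathcal J=0$, so $\xi=\xi_0$ by Lemma~\ref{lem:chain}. Hence $\bar\bW$ is a strict local minimizer. Finally, take $\xi=(1,x(\tau))/\|(1,x(\tau))\|$. Then $\|\bW(\xi)-\bar\bW\|\ge c|\tau|$ for small $\tau$, while $F(\bW(\xi))-F(\bar\bW)=\mathcal J=O(\tau^N)$.

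\textbf{Case (b).} A continuous mixture of logistic losses cancels a square root exactly. By scaling,
\begin{equation}\label{eq:mixture}
\int_0^\infty\big(\varphi(aw)-\varphi(0)\big)a^{-3/2}\,da=-c_0\sqrt w\qquad(w>0)
\end{equation}
for some $c_0>0$. We replace the integral by an equal-weight quadrature, in the spirit of the averaging sets of~\cite{sz}. Let $\psi(a)=(a^j\varphi^{(j)}(a))_{j=1}^N$, the vector of the first $N$ derivatives of $w\mapsto\varphi(aw)$ at $w=1$. Its components are asymptotic to $(-a)^je^{-a}$ as $a\to\infty$. So no nontrivial linear combination of them is constant, and both $\{\psi(a)\}_{a>0}$ and $\{\psi'(a)\}_{a>0}$ span $\R^N$.

The vector $\psi^*=\int_0^\infty\psi(a)a^{-3/2}\,da$ is interior to the convex cone generated by the $\psi(a)$. Otherwise a separating functional would vanish on the whole curve. So $\psi^{**}=\psi^*+(0,\dots,0,\delta)$ is also interior for some $\delta>0$. Choose $a_1,\dots,a_N$ with $\psi'(a_1),\dots,\psi'(a_N)$ independent. Subtracting a small multiple of $\sum_{j\le N}\psi(a_j)$ from $\psi^{**}$ leaves a point of the cone. Thus $\psi^{**}$ is a finite positive combination of vectors $\psi(a_j)$ that includes these $N$ nodes. By the implicit function theorem we can make all the coefficients positive rationals, at the cost of moving $a_1,\dots,a_N$ slightly.

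Repeating nodes, we obtain $a_1,\dots,a_{n'}>0$ with $\frac1{n'}\sum_j\psi(a_j)=c_1\psi^{**}$ for some $c_1>0$. Differentiating \eqref{eq:mixture} under the integral sign shows that
\[
G(w)=\frac1{n'}\sum_j\varphi(a_jw)+c_0c_1\sqrt w
\]
satisfies $G'(1)=\dots=G^{(N-1)}(1)=0<G^{(N)}(1)$. Define $\kappa$ by $c_0c_1\sqrt\kappa=2\sqrt{\mu_1\nu_1}$, and take the $2n'$ samples $(\kappa a_j,+1)$ and $(-\kappa a_j,-1)$. For $u,v>0$, strict convexity of $\varphi$ and the inequality of arithmetic and geometric means give
\[
F(u,v,b)\ge G(\kappa uv),
\]
with equality exactly on the half-line $b=0$, $\mu_1u=\nu_1v$. The point $\bar\bW$ of this half-line with $\kappa uv=1$ is therefore a strict local minimizer. The function $F$ is analytic near it, and $F-F(\bar\bW)$ vanishes to order $N$ along the half-line.
\end{proof}

\section{Discussion}

\subsection{Dimension and Sample Size}

Let $N^*(n,d)$ be the supremum of $1/(1-\theta)$, where $\theta$ is the best exponent at a stationary point, over all problems \eqref{eq:main} with $n$ samples and at most $d$ unknowns. For $n\ge6$ and $d\ge4n+1$, Theorems~\ref{thm:all} and~\ref{thm:lower}(a) give
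\[
4\Big(\frac{d-2}{2n}\Big)^{\lfloor n/2\rfloor-2}\le N^*(n,d)\le2M+2=2^{O(n^2)}d^{3n+1}.
\]
In particular, $\log N^*(n,d)=\Theta(n\log d)$ uniformly for $d\ge2^n$. Theorem~\ref{thm:lower}(b) shows that $N^*(n,3)$ is unbounded in $n$. This cannot happen with the squared loss. There the pieces are quartic, so Lemma~\ref{lem:pieces} and~\cite{dk} give a bound independent of $n$.

\subsection{Limits of the Results}

Theorem~\ref{thm:lower}(a) shows that genericity of the data in Theorem~\ref{thm:generic} cannot be replaced by genericity of the regularization parameters. As in~\cite{sxb}, the limit is a stationary point and need not be a global minimizer. The constants $C$ and $\tau$ depend on the problem and the run, and we have not estimated them. We also leave open the exact degree of $N^*(n,d)$ in $d$, which lies between $\lfloor n/2\rfloor-2$ and $3n+1$, and whether the factor $2^{n(n-1)/2}$ in $M$ is necessary.

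\begin{thebibliography}{99}\small
\bibitem{ab} H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.}, 116:5--16, 2009.
\bibitem{barv} A. Barvinok. Feasibility testing for systems of real quadratic equations. \emph{Discrete Comput. Geom.}, 10:1--13, 1993.
\bibitem{bm} S. Basu and A. Mohammad-Nezhad. Improved effective {\L}ojasiewicz inequality and applications. arXiv:2211.10034.
\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{bst} J. Bolte, S. Sabach, and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. \emph{Math. Program.}, 146:459--494, 2014.
\bibitem{bcl} N. Bottman, Y. Cooper, and A. Lerario. How regularization affects the geometry of loss functions. arXiv:2307.15744.
\bibitem{cjw} P. Chen, R. Jiang, and P. Wang. Error bound analysis for the regularized loss of deep linear neural networks. arXiv:2502.11152.
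\bibitem{cpq} Y. Chen, S. Pan, and A. Qi. Explicit KL exponents for PLQ functions on the sphere. arXiv:2611.32392.
\bibitem{csz} Y. Chen, D. Sun, and L. Zhang. Preprint on factorized low-rank matrix recovery with the Schatten-$q$ quasi-norm. arXiv:2606.29973.
\bibitem{dk} D. D'Acunto and K. Kurdyka. Explicit bounds for the {\L}ojasiewicz exponent in the gradient inequality for polynomials. \emph{Ann. Polon. Math.}, 87:51--61, 2005.
\bibitem{vdm} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84:497--540, 1996.
\bibitem{dil} D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. \emph{SIAM J. Optim.}, 26:513--534, 2016.
\bibitem{dyrholm} M. Dyrholm, C. Christoforou, and L. C. Parra. Bilinear discriminant component analysis. \emph{J. Mach. Learn. Res.}, 8:1097--1111, 2007.
\bibitem{era} A. Elhishi, C. Roux, and A. d'Aspremont. Sharp worst-case Kurdyka--{\L}ojasiewicz exponents for deep matrix factorization. arXiv:2612.01289.
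\bibitem{gab} A. Gabrielov. Multiplicities of Pfaffian intersections, and the {\L}ojasiewicz inequality. \emph{Selecta Math. (N.S.)}, 1:113--127, 1995.
\bibitem{gv} A. Gabrielov and N. Vorobjov. Complexity of computations with Pfaffian and Noetherian functions. In \emph{Normal Forms, Bifurcations and Finiteness Problems in Differential Equations}, pages 211--250. Kluwer, 2004.
\bibitem{gp} D. Grigoriev and D. V. Pasechnik. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. \emph{Comput. Complexity}, 14:20--52, 2005.
\bibitem{jo} C. Josz and W. Ouyang. Computing Kurdyka-{\L}ojasiewicz exponents via composition and symmetry. arXiv:2602.22553.
\bibitem{kollar} J. Koll\'ar. An effective {\L}ojasiewicz inequality for real polynomials. arXiv:math/9904161.
\bibitem{kmp} K. Kurdyka, T. Mostowski, and A. Parusi\'nski. Proof of the gradient conjecture of R. Thom. \emph{Ann. of Math.}, 152:763--792, 2000.
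\bibitem{lp} G. Li and T. K. Pong. Calculus of the exponent of Kurdyka-{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods. \emph{Found. Comput. Math.}, 18:1199--1232, 2018.
\bibitem{loj} S. {\L}ojasiewicz. \emph{Ensembles semi-analytiques}. IHES lecture notes, 1965.
\bibitem{sz} P. D. Seymour and T. Zaslavsky. Averaging sets: a generalization of mean values and spherical designs. \emph{Adv. Math.}, 52:213--240, 1984.
\bibitem{sxb} J. V. Shi, Y. Xu, and R. G. Baraniuk. Sparse bilinear logistic regression. arXiv:1404.4104.
\bibitem{xy} Y. Xu and W. Yin. A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion. \emph{SIAM J. Imaging Sci.}, 6:1758--1789, 2013.
\end{thebibliography}

\end{document}
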